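# The sharp exponent of the worst-case generalization gap on low-discrepancy training sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the generalization gap of a neural network decays with the star discrepancy $D^*$ of its training set, in the worst case over bounded weights. The architecture is any fixed feedforward graph, the activations and the loss are continuous, non-constant and piecewise analytic, and the underlying map is analytic. Suppose that neuron $v$ depends on $n_v$ inputs and that the lowest discontinuous derivative of its activation has order $r_v$. Count the loss as a neuron that depends on all inputs. Up to logarithms, the gap is then $O((D^*)^\alpha)$ with $\alpha=\min\{1,\min_v (r_v+1)/n_v\}$. Whenever $\alpha<1$, this exponent is optimal for the given architecture. If the network is also fully connected, the Sobol' sequence attains it, for any direction numbers and at all large sample sizes.

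## 1 Introduction

Many tasks in scientific computing require repeated evaluation of an expensive map $\mathcal L$ on the $d$-dimensional unit cube. A common remedy is to evaluate $\mathcal L$ at $N$ points and fit a neural network to the results. The usefulness of this surrogate depends on the *generalization gap*, the difference between its error $\mathcal E_G$ on the cube and its error $\mathcal E_T$ on the training set. For a fixed architecture with bounded weights, random training points give a gap of order $N^{-1/2}$.

Mishra and Rusch [1] analyzed training on low-discrepancy sequences, such as that of Sobol'. For the $L^1$ loss, $C^d$ activations and maps with integrable mixed derivatives, they deduced from the Koksma–Hlawka inequality that

$$\mathcal E_G\le \mathcal E_T+C\,\frac{(\log N)^d}{N}+2\varepsilon\qquad(\varepsilon>0).\tag{1.1}$$

This estimate leaves two questions open.

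- The constant depends on $\varepsilon$ and on the network. What rate holds without a tolerance, uniformly over the weights that training may produce?
- As noted in [1], an example of Owen [2] shows that a single ReLU neuron can have infinite Hardy–Krause variation. What rate holds for non-smooth activations, and how does it depend on the architecture?

Later work on quasi-Monte Carlo training obtains higher-order or dimension-independent bounds, or derivative estimates, for smooth activations [3, 4, 5]. For non-smooth integrands, the closest results known to us are the bound $O((D^*)^{1/d})$ for convex sets [6], the matching lower bound $N^{-1/d}$ for lattices [7], and mean square estimates for scrambled nets and a fixed discontinuous integrand [8]. These do not determine the rate for a family of deep networks, whose kinks may be nested, curved and mutually tangent. Nor do they give a lower bound for Sobol' points.

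We answer both questions for fixed architectures with bounded weights and piecewise analytic activations and losses. The answer is the exponent $\alpha$ of the abstract. Specifically, we

- bound the gap by $(D^*)^\alpha$, up to logarithms, for analytic maps, and for all maps of bounded Hardy–Krause variation if the loss is quadratic (Theorem 3.3);
- show, for every architecture with $\alpha<1$, that no larger exponent is valid, even for one fixed network and training sets of discrepancy $N^{-1+o(1)}$ (Theorem 4.2);
- show that when $\alpha<1$, the worst-case gap on the first $N$ Sobol' points is $N^{-\alpha+o(1)}$, already for $\mathcal L\equiv0$. This holds for fully connected networks and for a class of sparse ones, once the bound on the weights is large enough (Theorem 4.5).

The table lists some cases, with $d\ge3$ and $n\ge2$.

| Network | Loss | $\alpha$ |
|---|---|---|
| Fully connected, sigmoid or tanh | quadratic | $1$ |
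| Fully connected, sigmoid or tanh | $L^1$ | $2/d$ |
| Fully connected, sigmoid or tanh | Huber | $3/d$ |
| Fully connected, ReLU | $L^1$ or quadratic | $2/d$ |
| Fully connected, $\mathrm{ReLU}^k$ | quadratic | $\min\{1,(k+1)/d\}$ |
| ReLU layers whose largest receptive field has $n$ inputs, then dense tanh layers | quadratic | $2/n$ |

The second row is the setting of (1.1). The last row shows that the exponent need not deteriorate with $d$, even when the receptive fields overlap and later layers couple all the variables.

Section 2 fixes the setting. Upper bounds are proved in Section 3 and lower bounds in Section 4.

## 2 The deep learning algorithm

### 2.1 Problem setup and training set

Let $Y=[0,1)^d$, $d\ge2$, carry Lebesgue measure. Unless stated otherwise, $\mathcal L$ is real-valued and analytic near $\overline Y$. A *box* is a product of intervals $[a_i,b_i)$ contained in $Y$. For a training set $\mathcal S\subset Y$ of $N$ points, let $\nu_{\mathcal S}$ be its empirical measure minus Lebesgue measure. The star discrepancy $D^*$ is the supremum of $|\nu_{\mathcal S}(R)|$ over boxes $R$ with lower corner $0$.

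### 2.2 Sobol' sequences

We use the description by Laurent series [9, 10]. Coordinate $i$ has an irreducible polynomial $p_i\in\mathbb F_2[x]$ of degree $e_i$, and these polynomials are distinct. The direction numbers determine polynomials $f_{i,k}$ of degree $e_i-k$, for $1\le k\le e_i$. Define series $A_{i,k}$ and their coefficients by

$$A_{i,(j-1)e_i+k}=\frac{f_{i,k}}{p_i^{\,j}}\quad(j\ge1,\ 1\le k\le e_i),\qquad A_{i,k}=\sum_{l\ge1}c^{(i)}_{k,l}\,x^{-l}.\tag{2.1}$$

For the point with index $h=\sum_l h_l2^{l-1}\ge0$, the $k$-th binary digit of coordinate $i$ is $\sum_l c^{(i)}_{k,l}h_l \bmod 2$.

Let $\mathcal S_N$ consist of the first $N$ points. It satisfies $D^*=O((\log N)^d/N)$. The matrices $(c^{(i)}_{k,l})$ are upper triangular with unit diagonal. Hence, in each coordinate,

$$\text{a dyadic interval of length }2^{-l}\text{ contains at most }N2^{-l}+1\text{ points of }\mathcal S_N.\tag{2.2}$$

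### 2.3 Neural network

**Definition 2.1.** A continuous, non-constant function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if finitely many breakpoints divide $\mathbb R$ into closed intervals, on each of which $\sigma$ agrees with a function analytic near that interval. Its *order* is the least $r\ge1$ for which $\sigma^{(r)}$ has a jump. An analytic function has order $\infty$.

Thus ReLU and $|t|$ have order $1$, the Huber function has order $2$, and $\mathrm{ReLU}^k$ has order $k$.

An *architecture* is a finite directed acyclic graph whose sources are the inputs $u_i=y_i$, $1\le i\le d$. Every other node is a neuron with an admissible activation $\sigma_v$ of order $r_v$, and computes

$$u_v=\sigma_v(z_v),\qquad z_v=b_v+\sum_{w\to v}W_{vw}u_w .$$

Every node has a path to the output neuron. The output has the identity activation, and its value is denoted by $\mathcal L_\theta(y)$, where $\theta=(W,b)$.

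The *receptive field* $U_v$ is the set of inputs with a path to $v$, and $n_v=|U_v|$. For an input, $U_i=\{i\}$. A *fully connected* network is a multilayer perceptron as in [1]. All its neurons have $n_v=d$.

### 2.4 Loss function and generalization gap

Fix an admissible loss $\ell$ and put $g_\theta=\ell(\mathcal L-\mathcal L_\theta)$. Then $\mathcal E_G$ is the integral of $g_\theta$ over $Y$, and $\mathcal E_T$ is its mean over $\mathcal S$. The algorithm approximately minimizes $\mathcal E_T$. Since the resulting weights depend on $\mathcal S$, we study

$$\operatorname{Gap}_B(\mathcal S)=\sup_{\|\theta\|_\infty\le B}|\mathcal E_G-\mathcal E_T|=\sup_{\|\theta\|_\infty\le B}\Big|\int g_\theta\,d\nu_{\mathcal S}\Big|.$$

We treat the loss as a final neuron, with activation $\ell$, pre-activation $\mathcal L-\mathcal L_\theta$ and $n_v=d$. Set

$$\alpha=\min\Big\{1,\ \min_v\frac{r_v+1}{n_v}\Big\}.$$

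A neuron is *critical* if $(r_v+1)/n_v=\alpha$.

Constants $c,C$ may depend on the architecture, the activations, $\ell$, $\mathcal L$, $B$ and the chosen Sobol' sequence. In Section 3 they never depend on $\theta$ or on the training set.

## 3 Analysis of the generalization gap

### 3.1 On the geometry of kinks

Throughout this section $\|\theta\|_\infty\le B$. All $u_v$ and $z_v$ are then uniformly bounded and uniformly Lipschitz in $y$. As functions of $(y,\theta)$, they are definable in the o-minimal structure $\mathbb R_{\rm an}$ generated by restricted analytic functions [11]. We use three standard facts [12, Chapters 3–4].

1. The boundary of a definable set is definable and has measure zero.
2. The sets in a definable family have a uniformly bounded number of connected components.
3. The continuous functions of one variable in a definable family have a uniformly bounded number of intervals of monotonicity.

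The next lemma is a standard covering estimate (see [13]). We include the proof because uniformity in the shape of the box is essential.

**Lemma 3.1.** *Let $v$ be a neuron, $R$ a box, $t\in\mathbb R$ and $G=\{y\in R:z_v(y)>t\}$. Cut each side of $R$ with index in $U_v$ into $2^j$ equal parts, producing the boxes of level $j$. At most $C2^{j(n_v-1)}$ of them are mixed, meaning that they meet both $G$ and $R\setminus G$. The constant is independent of $\theta,R,t,j$.*

*Proof.* Put $n=n_v$. Discard the coordinates outside $U_v$ and rescale $R$ to the unit cube. Let $Z\subset\mathbb R^n$ be the boundary of the image of $G$. These sets form a definable family, and every mixed cube meets $Z$.

By fact 1, we can translate the grid so that no vertex lies in $Z$. This changes the number of closed cubes meeting $Z$ by at most a bounded factor. In each such cube, choose a face $F$ of least dimension $k$ that meets $Z$. Then $k\ge1$, and $Z$ misses the relative boundary of $F$. Hence the relative interior of $F$ contains a whole component of $Z\cap\operatorname{aff}F$.

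Only $O(2^{j(n-k)})$ grid flats of dimension $k$ meet the unit cube, and by fact 2 each contains $O(1)$ components. Each face belongs to at most $2^n$ cubes. Summing over $k\ge1$ proves the claim. ∎

### 3.2 Estimates on the generalization gap

With $\delta=2^dD^*$, the measure $\nu=\nu_{\mathcal S}$ satisfies

$$|\nu(R)|\le\delta,\qquad |\nu|(R)\le 2\operatorname{vol}R+\delta\qquad\text{for every box }R.\tag{3.1}$$

We remove the neurons one at a time, starting from the loss. Each removal subdivides only the receptive field of that neuron, and produces long thin boxes. The induction therefore needs a normalization adapted to boxes of any shape.

Number the nodes in topological order. The inputs come first. Next comes an auxiliary node with value $\mathcal L(y)$ and full receptive field, which feeds the loss. The loss comes last. For a box $R$ with lower corner $y_R$, let $s_v(R)$ be its longest side among the coordinates in $U_v$, and put

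$$u_v^R(y)=\frac{u_v(y)-u_v(y_R)}{s_v(R)},\qquad \omega(R)=\delta^\alpha\max\{\operatorname{vol}R,\delta\}^{1-\alpha}.$$

The Lipschitz bound gives $|u_v^R|\le C$ on $R$. Write $\|\Phi\|_K$ for the largest supremum norm of a derivative of $\Phi$ of order at most $K$. Let $\Lambda=\log(2+1/\delta)$, and let $M_v$ count the critical neurons among the first $v$ nodes.

**Lemma 3.2.** *Let $\nu$ be a signed measure satisfying (3.1). For every node $v\ge d$, every box $R$ and every smooth $\Phi:\mathbb R^v\to\mathbb R$ that is bounded together with its derivatives,*

$$\Big|\int_R\Phi(u_1^R,\dots,u_v^R)\,d\nu\Big|\le C\,\|\Phi\|_v\,\Lambda^{M_v}\,\omega(R).\tag{3.2}$$

*Proof.* We use induction on $v$. For $x\in[0,1]^d$,

$$\Phi(x)=\sum_{S\subset\{1,\dots,d\}}\int_{[0,1]^S}\partial_S\Phi(t_S,0)\,\mathbf 1\{t_S\le x_S\}\,dt_S .$$

Each indicator describes a sub-box of $R$, so

$$\Big|\int_R\Phi(u_1^R,\dots,u_d^R)\,d\nu\Big|\le2^d\delta\|\Phi\|_d.\tag{3.3}$$

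This settles $v=d$. Extend $\mathcal L$ smoothly with compact support. The normalized auxiliary node is then a function of $u_1^R,\dots,u_d^R$ whose derivatives of positive order are bounded independently of $R$. The chain rule settles $v=d+1$.

Now let $v$ be a neuron, and abbreviate $\sigma=\sigma_v$, $r=r_v$, $n=n_v$ and $s=s_v(R)$. We may assume $\operatorname{vol}R>\delta$, since otherwise $|\nu|(R)\le3\delta$.

*Step 1: separating the kinks.* Put $x=(u_1^R,\dots,u_{v-1}^R)$ and $z_0=z_v(y_R)$. Then

$$\frac{z_v-z_0}{s}=\zeta^R(x):=\sum_{w\to v}W_{vw}\frac{s_w(R)}{s_v(R)}\,x_w .$$

The coefficients of this linear form are bounded, because $U_w\subset U_v$.

Let $t_1<\dots<t_p$ be the breakpoints of $\sigma$ in the interval $z_v(R)$. Let $\sigma_0,\dots,\sigma_p$ be the successive branches of $\sigma$ that they separate. If $p=0$, then $\sigma_0$ is the branch valid on $z_v(R)$. Since all pre-activations lie in a fixed compact interval, we may take these branches from a fixed finite list of functions in $C_c^\infty(\mathbb R)$. Define

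$$\tau_l(\zeta)=\frac{\sigma_l(z_0+s\zeta)-\sigma(z_0)}{s},\qquad \Phi_l(x)=\Phi\big(x,\tau_l(\zeta^R(x))\big).$$

As $s\le1$, each derivative of $\tau_l$ of positive order is uniformly bounded. The integrand in (3.2) equals

$$\Phi_0+\sum_{l=1}^p\mathbf 1\{z_v>t_l\}\,(\Phi_l-\Phi_{l-1}).$$

The difference $\tau_l-\tau_{l-1}$ vanishes to order $r$ at $\zeta_l=(t_l-z_0)/s$. By Taylor's formula with integral remainder, it equals $(\zeta-\zeta_l)^r$ times a function that is uniformly bounded together with its derivatives. Moreover, $\Phi_l-\Phi_{l-1}$ equals $\tau_l-\tau_{l-1}$ times an average of $\partial_v\Phi$. The integrand therefore has the form

$$\Phi_0(x)+\sum_{l=1}^p\Big(\frac{(z_v-t_l)_+}{s}\Big)^r\Psi_l(x),\qquad \|\Phi_0\|_{v-1},\ \|\Psi_l\|_{v-1}\le C\|\Phi\|_v.\tag{3.4}$$

The induction hypothesis handles $\Phi_0$. If $r=\infty$, there are no other terms.

*Step 2: subdividing around one kink.* Fix $l$, and use the notation of Lemma 3.1 with $t=t_l$. Since $t\in z_v(R)$, either $G$ is empty, in which case the term vanishes, or $R$ is mixed. Let $J\ge1$ be least with $2^{-Jn}\operatorname{vol}R\le\delta$. Then $G$ is covered by disjoint boxes of two kinds:

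- boxes of level $j\in\{1,\dots,J\}$ that lie in $G$ and have a mixed parent;
- mixed boxes of level $J$.

By Lemma 3.1, at most $C2^{j(n-1)}$ of these have level $j$. If $Q$ is one of them, then $z_v$ takes the value $t$ in the parent of $Q$. Consequently,

$$|z_v-t|\le C2^{-j}s\ \text{ on }Q,\qquad \omega(Q)\le C2^{-jn(1-\alpha)}\omega(R),$$

where the second bound uses the minimality of $J$.

*Step 3: renormalizing.* Let $Q$ be of the first kind, and put $x'=(u_1^Q,\dots,u_{v-1}^Q)$. Since $s_v(Q)=2^{-j}s$, on $Q$ we have

$$\frac{(z_v-t)_+}{s}=2^{-j}\big(\lambda+\zeta^Q(x')\big),\qquad x_w=u_w^R(y_Q)+\frac{s_w(Q)}{s_w(R)}\,x'_w,$$

with a constant $|\lambda|\le C$. As $x'$ is uniformly bounded, we may insert a fixed smooth cutoff. The $l$-th term of (3.4) then equals $2^{-jr}\Phi^Q(x')$ on $Q$, with $\|\Phi^Q\|_{v-1}\le C\|\Phi\|_v$. By induction, its integral over $Q$ has modulus at most

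$$C\,2^{-jr}\,\|\Phi\|_v\,\Lambda^{M_{v-1}}\,\omega(Q).$$

A box of the second kind obeys the same bound, because $|\nu|(Q)\le3\delta=3\omega(Q)$. Adding the contributions gives

$$C\,\|\Phi\|_v\,\Lambda^{M_{v-1}}\,\omega(R)\sum_{j=1}^J2^{-j(r+1-n\alpha)}.$$

The sum is bounded if $v$ is not critical. If $v$ is critical, it equals $J\le C\Lambda$. ∎

**Theorem 3.3.** *Fix an architecture with admissible activations and loss, and let $M$ be the number of critical neurons. Assume that $\mathcal L$ is analytic near $\overline Y$, or that $\ell(t)=t^2$ and $\mathcal L$ has finite Hardy–Krause variation. For every $B$ there is $C$ such that every training set satisfies*

$$\operatorname{Gap}_B(\mathcal S)\le C\,(D^*)^\alpha\big(\log(2/D^*)\big)^M .$$

*For fully connected networks, the logarithmic factor can be omitted.*

*Proof.* For analytic $\mathcal L$, apply Lemma 3.2 with $R=Y$ at the loss node, whose normalized value is $g_\theta-g_\theta(0)$.

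For the quadratic loss, omit the auxiliary node and the loss node, and expand

$$\int g_\theta\,d\nu_{\mathcal S}=\int\mathcal L^2d\nu_{\mathcal S}-2\int\mathcal L_\theta\,d(\mathcal L\nu_{\mathcal S})+\int\mathcal L_\theta^2\,d\nu_{\mathcal S}.\tag{3.5}$$

The norm $\|f\|_\infty+V_{HK}(f)$ is submultiplicative up to a constant depending on $d$ [14]. The Koksma–Hlawka inequality thus bounds the first term by $CD^*$. Applied to $\mathcal L\mathbf 1_R$, it also shows that a fixed positive multiple of $\mathcal L\nu_{\mathcal S}$ satisfies (3.1). Lemma 3.2, at the output node, bounds the other two terms.

Now let the network be fully connected, and put $r=\min_v r_v$. Let $g$ denote $g_\theta$ in the analytic case, and $\mathcal L_\theta$ or $\mathcal L_\theta^2$ in (3.5). For every finite $k<r$, the derivatives of $g$ of order $k$ are uniformly bounded and Lipschitz.

Suppose first that $r\ge d-1$. Take a divided difference of $g$ once in each of $y_1,\dots,y_{d-1}$. As a function of $y_d$, it is uniformly bounded and belongs to a definable family. By fact 3, its total variation is uniformly bounded. Multiplying by the $d-1$ step lengths and summing over a grid bounds the Vitali variation of $g$. The same argument applies on each face, so $V_{HK}(g)\le C$. Hence $V_{HK}(g_\theta)\le C$, and the Koksma–Hlawka inequality finishes this case.

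Suppose next that $r\le d-2$, and consider the dyadic cubes of side $2^{-j}$. By Lemma 3.1, on all but $C2^{j(d-1)}$ of them, every neuron stays on one branch. On such a cube, $g$ is within $C2^{-j(r+1)}$ of a polynomial of degree at most $r$. On the remaining cubes, Taylor's formula gives accuracy $C2^{-jr}$. The resulting piecewise polynomial $P_j$ satisfies

$$\sum_Q\sup_Q|g-P_j|\le C2^{j(d-r-1)}.$$

By (3.3) and the equivalence of norms on polynomials of degree at most $r$,

$$\Big|\int P_0\,d\nu\Big|\le C\delta,\qquad\Big|\int(P_j-P_{j-1})\,d\nu\Big|\le C\delta\,2^{j(d-r-1)}$$

for any $\nu$ satisfying (3.1). Stop at the least $J\ge0$ with $2^{-Jd}\le\delta$. By (3.1), the remainder $g-P_J$ contributes at most $C\delta2^{J(d-r-1)}$. The total is $O(\delta^{(r+1)/d})$. ∎

**Remark 3.4.** The theorem applies to the output of any optimizer whose parameters stay in a fixed bounded set. It also covers shared weights, as in convolutional layers. No transversality between the kinks of different neurons is assumed.

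## 4 Lower bounds

In this section $\alpha<1$ and $\mathcal L\equiv0$. Fix a critical neuron $v$, write $r=r_v$ and $n=n_v\ge r+2$, and relabel the inputs so that $U_v=\{1,\dots,n\}$.

### 4.1 Isolating a kink

Call $\varphi$ an *$r$-kink* if, on an interval $[-3\eta,3\eta]$, it is $C^{r-1}$, extends analytically from each closed half, and $\varphi^{(r)}$ has a jump $\Gamma\ne0$ at $0$. We will refer to two conditions on the architecture.

- **(a)** The network is fully connected.
- **(b)** Every other neuron with a path to $v$ has an activation that is affine and non-constant on some interval.

Condition (b) holds if $v$ is in the first hidden layer, or if it is preceded only by ReLU, leaky ReLU or ELU neurons.

**Lemma 4.1.** *There are an $r$-kink $\varphi$ and a function $Z$, analytic near $0\in\mathbb R^n$, with $Z(0)=0$ and all $\partial_iZ(0)\ne0$, such that for all sufficiently small $(a,b)\in\mathbb R^{n+1}$ the function*

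$$\varphi\big(Z(a_1y_1,\dots,a_ny_n)+b\big)$$

*equals $g_\theta$ for some $\theta$ in a fixed bounded set. Under (a) or (b), one can take $Z(x)=x_1+\dots+x_n$.*

*Proof.* For each proper ancestor of $v$ in the network, select one outgoing edge leading to another ancestor or to $v$. Each input in $U_v$ then has exactly one selected path to $v$. Also select a path from $v$ to the loss. Give the selected edge leaving input $i$ the weight $a_i$, the other selected trainable edges the weight $1$, and all remaining trainable edges the weight $0$.

For each neuron $w\ne v$, choose a point $t_w$ near which $\sigma_w$ is analytic, with $\sigma_w'(t_w)\ne0$. Let $t_v$ be a breakpoint at which $\sigma_v^{(r)}$ jumps. Choose the biases successively so that $z_w=t_w$ for every $w$ when $a=0$. The loss has no bias, but the bias of the linear output neuron serves in its place. Finally, shift $z_v$ by $b$.

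The neurons before $v$ produce $Z$, and $\partial_iZ(0)$ is a product of nonzero derivatives along a path. The neurons after $v$ compose $\sigma_v$ with an analytic local diffeomorphism, which gives an $r$-kink.

Under (b), choose the preceding $t_w$ inside affine pieces. Then $Z$ is linear near $0$, and we rescale the $a_i$.

Under (a), select instead all edges into one neuron of the first hidden layer, together with a path from it through $v$ to the loss. Add $b$ to the bias of that first neuron. Then $g_\theta$ is a function of $a\cdot y+b$, obtained by composing $\sigma_v$ on both sides with analytic local diffeomorphisms. This is again an $r$-kink. ∎

### 4.2 Arbitrary architectures

We use the following theorem of Nikolov [15]. Any $T\ge2$ points in $\mathbb R^k$ can be coloured by $\pm1$ so that the sum of the colours in every lower orthant is $O_k((\log T)^{k-1/2})$. The passage from colourings to point sets by repeated halving is classical; see [16].

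**Theorem 4.2.** *Fix any architecture with admissible activations and loss and with $\alpha<1$. Let $\mathcal L\equiv0$, and put $\delta_N=(\log N)^{d+1/2}/N$. There is a single parameter vector $\theta$ such that, for every large $N$, some $N$-point training set satisfies*

$$D^*\le C\delta_N,\qquad \mathcal E_G-\mathcal E_T\ge c\,\delta_N^{\alpha}.$$

*Proof.* By Lemma 4.1, we can fix $\theta$ with $g:=g_\theta=\varphi\circ z$. Here $z$ is analytic near $\overline Y$, vanishes at the centre of $Y$, and satisfies $|z|\le\eta$ and $\partial_iz\neq0$ on $\overline Y$ for $i\le n$. Choose $\psi\in C_c^\infty((0,1)^d)$, positive at the centre, with $0\le\psi\le\frac12$.

Uniformly over boxes $R$,

$$\int_R\psi\, e^{\mathrm i\rho z}dy=O(\rho^{-n})\qquad(\rho\to\infty).\tag{4.1}$$

To see this, integrate by parts $n$ times in $y_1$. The remainder is $O(\rho^{-n})$. Each boundary term is $O(\rho^{-1})$ times an integral of the same type with $n-1$ oscillating variables, so induction applies.

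Since $z$ has no critical point, the image of $\psi\,dy$ under $z$ has a density $\chi\in C_c^\infty(\mathbb R)$, and $\chi(0)>0$. Integration by parts on both sides of $0$ gives

$$\Big|\int g\,\psi\, e^{\mathrm i\rho z}dy\Big|=\Big|\int\varphi(t)\chi(t)e^{\mathrm i\rho t}dt\Big|=|\Gamma|\chi(0)\rho^{-r-1}+O(\rho^{-r-2}).\tag{4.2}$$

Take $\rho=\delta_N^{-1/n}$, and let $\mu$ be the probability measure with density

$$1+\psi\cos(\rho z+\tau)-\int_Y\psi\cos(\rho z+\tau)\,dy.$$

By (4.1), $\mu$ differs from Lebesgue measure by $O(\delta_N)$ on every box. By (4.1) and (4.2), the phase $\tau$ can be chosen so that

$$\int g\,dy-\int g\,d\mu\ge c\rho^{-r-1}=c\,\delta_N^\alpha .$$

It remains to discretize $\mu$. Let $\widetilde\mu$ be its image under $y\mapsto(y,g(y))$. By the Glivenko–Cantelli theorem, for some large $K$ there are $2^KN$ distinct points on the graph of $g$ whose frequencies in all lower orthants of $\mathbb R^{d+1}$ are within $1/N$ of those of $\widetilde\mu$.

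Given $2T$ points, colour them by Nikolov's theorem. Some orthant contains all of them, so recolouring $O((\log 2T)^{d+1/2})$ points makes the two classes equal in size. Keeping one class changes each orthant frequency by $O((\log 2T)^{d+1/2}/T)$. After $K$ halvings, $N$ points remain, and the accumulated error is $O(\delta_N)$.

Their first $d$ coordinates form a training set with $D^*\le C\delta_N$. The last coordinate shows that the distribution functions of $g$ under this set and under $\mu$ differ by $O(\delta_N)$. Since $g$ is bounded, $|\mathcal E_T-\int g\,d\mu|\le C\delta_N=o(\delta_N^\alpha)$. ∎

### 4.3 Sobol' sequences

The training sets above were adapted to the network. We now show that the Sobol' sequence already contains an oscillation of the required strength. Its source is the linearity of squaring over $\mathbb F_2$. Goda [17] used related binary identities to find unusually close pairs in the two-dimensional sequence.

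**Lemma 4.3.** *Fix $n\ge2$ coordinates of a Sobol' sequence. There are $C$ and $\beta\in[\frac12,1)$ with the following property. For $N\ge2$, put $m=\lceil\log_2N\rceil+1$ and $L=m/n+C\sqrt m$. There is a nonempty set $P$ of at most $Cm^\beta$ digit positions $(i,k)$, with $i\le n$ and $k\le L$, such that every point of $\mathcal S_N$ has an even number of ones in these positions.*

*Proof.* We first show that the $2^s$-th power of a polynomial of small degree has few nonzero digits in a polynomial base. Let $p\in\mathbb F_2[x]$ have degree $e\ge1$. For $\deg f<e$, division with remainder gives

$$f^2=T_0f+(T_1f)\,p,\qquad \deg T_0f,\ \deg T_1f<e .$$

If $T_1f\ne0$, its degree is $2\deg f-e<\deg f$. Hence $T_1^e=0$. Squaring an expansion in base $p$ gives

$$\Big(\sum_tf_tp^t\Big)^2=\sum_t\big((T_0f_t)p^{2t}+(T_1f_t)p^{2t+1}\big).$$

For $q=2^s$, the $q$ digits of $f^q$ in base $p$ are therefore the images of $f$ under the words of length $s$ in $T_0,T_1$. A word containing $e$ consecutive letters $T_1$ gives zero. Splitting words into blocks of length $e$, we find at most $2^e(2^e-1)^{\lfloor s/e\rfloor}$ nonzero digits. This is at most $Cq^\gamma$, with one $\gamma\in[0,1)$ valid for all of $p_1,\dots,p_n$.

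Choose a power of two $q\in(\sqrt m/2,\sqrt m\,]$. Put $J=\lceil m/(nq)\rceil$ and $j_i=\lceil J/e_i\rceil$. Expand $\prod_ip_i^{-j_i}$ in partial fractions and raise to the power $q$. This gives

$$\prod_{i=1}^np_i^{-j_iq}=\sum_{i=1}^n\sum_{j=1}^{j_i}\frac{a_{ij}^{\,q}}{p_i^{\,jq}},\qquad\deg a_{ij}<e_i.\tag{4.3}$$

Expand each numerator in base $p_i$. The right side becomes a sum of at most $CJq^\gamma$ fractions $f/p_i^{\,t}$, with $\deg f<e_i$ and $1\le t\le j_iq$. By (2.1), each such fraction is a sum of at most $e_i$ series $A_{i,k}$, with

$$k\le e_ij_iq\le(J+e_i)q\le m/n+C\sqrt m .$$

Thus (4.3) equals $\sum_{(i,k)\in P}A_{i,k}$ for a set $P$ with $|P|\le CJq^\gamma\le Cm^\beta$, where $\beta=(1+\gamma)/2$.

The left side of (4.3) is nonzero, so $P\ne\emptyset$. Its degree is at most $-nJq\le-m$. Hence $\sum_{P}c^{(i)}_{k,l}=0$ for $l<m$. Every index $h<N\le2^{m-1}$ has $h_l=0$ for $l\ge m$, and the parity relation follows. ∎

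The parity relation involves only $o(\log N)$ digits. This lets us convert it into a large exponential sum, using a lacunary product of the kind familiar from Riesz products.

**Lemma 4.4.** *In the setting of Lemma 4.3, for all large $N$ there is $\xi\in\mathbb Z^n\setminus\{0\}$ with $\|\xi\|_\infty\le2^L$ and*

$$\Big|\frac1N\sum_{y\in\mathcal S_N}e^{2\pi\mathrm i\,\xi\cdot y}\Big|\ge 2^{-Cm^\beta},$$

*where the scalar product uses the $n$ chosen coordinates.*

*Proof.* Put $\kappa=|P|$ and

$$F(y)=\prod_{(i,k)\in P}\sin(2^k\pi y_i).$$

A factor is nonnegative when the corresponding digit is $0$, and nonpositive when it is $1$. By Lemma 4.3, $F\ge0$ on $\mathcal S_N$.

For an integer $u\ge0$, the set $\{t\in[0,1):|\sin(2^k\pi t)|\le2^{-u}\}$ is covered by $2^{k+1}$ dyadic intervals of length $2^{-k-u}$. Let $u_0=\lceil\log_2(16\kappa)\rceil$. Since $n\ge2$, we have $2^{L+u_0}\le N$ for large $N$. By (2.2), for $0\le u\le u_0$, the proportion of points at which a given factor has modulus at most $2^{-u}$ is bounded by

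$$2^{1-u}+2^{k+1}/N\le4\cdot2^{-u}.$$

It follows that at most a quarter of the points have any factor of modulus at most $2^{-u_0}$. It also follows that each of the $\kappa$ quantities $\min\{u_0,-\log_2|\sin(2^k\pi y_i)|\}$ has mean at most $8$. By Markov's inequality, their sum exceeds $32\kappa$ at no more than a quarter of the points. Thus $F\ge2^{-32\kappa}$ on at least half of $\mathcal S_N$, and the mean of $F$ is at least $2^{-32\kappa-1}$.

Expanding the sines writes $F$ as a combination of exponentials $e^{2\pi\mathrm i\xi\cdot y}$ whose coefficients have total modulus $1$. The frequencies are

$$\xi_i=\sum_{k:(i,k)\in P}\pm2^{k-1}.$$

They satisfy $\|\xi\|_\infty\le2^L$. They are nonzero, because a nonempty signed sum of distinct powers of two cannot vanish. One of these exponentials has a mean of modulus at least $2^{-32\kappa-1}$. ∎

The last step integrates over the bias to turn ridge functions into a plane wave, as in Barron's representation of shallow networks [18].

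**Theorem 4.5.** *Fix an architecture with admissible activations and loss and with $\alpha<1$. Assume (a), or (b) for some critical neuron, and let $\mathcal L\equiv0$. For every Sobol' sequence and every sufficiently large $B$, there are $C$ and $\beta<1$ such that*

$$\operatorname{Gap}_B(\mathcal S_N)\ge N^{-\alpha}\exp\big(-C(\log N)^\beta\big)\qquad\text{for all large }N.$$

*In particular, $\operatorname{Gap}_B(\mathcal S_N)=N^{-\alpha+o(1)}$.*

*Proof.* By Lemma 4.1, after decreasing $\eta$, every function $\varphi(a\cdot y+b)$ with $\|a\|_1\le\eta$ and $|b|\le2\eta$ is some $g_\theta$ with $\|\theta\|_\infty\le B$. Take $\xi$ from Lemma 4.4, and set

$$\rho=n2^L/\eta,\qquad a=\xi/\rho,\qquad E(b)=\int\varphi(a\cdot y+b)\,d\nu_{\mathcal S_N}(y).$$

Then $|E(b)|\le\operatorname{Gap}_B(\mathcal S_N)$ for $|b|\le2\eta$.

Fix $\psi\in C_c^\infty(-2\eta,2\eta)$ equal to $1$ near $[-\eta,\eta]$. Integration by parts on both sides of $b=-t$ gives, uniformly for $|t|\le\eta$,

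$$\int\psi(b)\,\varphi(t+b)\,e^{-2\pi\mathrm i\rho b}\,db=\frac{\Gamma\,e^{2\pi\mathrm i\rho t}}{(2\pi\mathrm i\rho)^{r+1}}+O(\rho^{-r-2}).$$

Substitute $t=a\cdot y$ and integrate against $\nu_{\mathcal S_N}$, whose total variation is at most $2$. Since $\xi$ is a nonzero integer vector, $e^{2\pi\mathrm i\xi\cdot y}$ has Lebesgue integral zero. Lemma 4.4 yields

$$\|\psi\|_{L^1}\operatorname{Gap}_B(\mathcal S_N)\ge\Big|\int\psi(b)E(b)e^{-2\pi\mathrm i\rho b}db\Big|\ge c\,\rho^{-r-1}\big(2^{-Cm^\beta}-C\rho^{-1}\big).$$

We have $cN^{1/n}\le\rho\le N^{1/n}2^{C\sqrt m}$. As $\frac12\le\beta<1$, the term $C\rho^{-1}$ is negligible, and the lower bound follows. Theorem 3.3 and the discrepancy bound for $\mathcal S_N$ give the matching exponent from above. ∎

**Remark 4.6.** Consider the setting of (1.1), with sigmoid or tanh activations and $d\ge3$. The loss is the only critical neuron, and $\alpha=2/d$. For analytic maps, Theorem 3.3 gives the bound $C(\log N)^2N^{-2/d}$, uniformly over bounded weights and without a tolerance. By Theorem 4.5, no larger power of $1/N$ is possible in such a bound for Sobol' points.

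**Remark 4.7.** For a fully connected network, let $r$ be the least order among the activations and the loss. The Sobol' exponent exceeds the Monte Carlo exponent $\frac12$ exactly when $d<2(r+1)$, and falls below it when $d>2(r+1)$.

**Remark 4.8.** All fully connected networks of a given shape, with an admissible activation of order $r$, have finite Hardy–Krause variation if and only if $d\le r+1$. Sufficiency was shown in the proof of Theorem 3.3. Necessity follows from Theorem 4.2 with $\ell(t)=t$ and the Koksma–Hlawka inequality. The threshold in Owen's single-neuron example [2] is therefore the exact threshold at every depth.

## 5 Conclusion

For a fixed architecture with bounded weights, piecewise analytic activations and loss, and an analytic underlying map, the worst-case generalization gap is governed by the smallest ratio $(r_v+1)/n_v$, capped at $1$. A non-smooth neuron costs little if it depends on few inputs. A non-smooth loss is costly because it depends on all of them. For fully connected networks with $\alpha<1$, Sobol' points achieve no better exponent than their discrepancy alone guarantees.

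These results have three limitations. First, the constants, and the power of the logarithm for general architectures, depend on the size of the network, so the bounds are asymptotic in $N$. Second, the lower bounds concern the worst weights in a bounded set. We do not claim that gradient descent selects such weights, so there is no conflict with the favourable experiments in [1]. Third, for architectures satisfying neither (a) nor (b), we have shown that $\alpha$ is optimal over training sets of discrepancy $N^{-1+o(1)}$, but we do not know whether the Sobol' sequence attains it.
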